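\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\title{\textbf{Null-curves in four-dimensional space-times as geometrically flat dynamical systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We determine the four-dimensional Lorentzian metrics whose null-curves form, locally, a flat dynamical system with reparametrization-invariant flat outputs. Such outputs exist on some open set of jets if and only if some open part of the space-time is conformal to a hypersurface in $\mathbb{R}^{2,3}$. No bound on the order of flat control is assumed, and order five always suffices. In this sense the null-curves of the Schwarzschild exterior are flat, while those of a rotating Kerr metric are not.
\end{abstract}

\textbf{0.} An underdetermined system of ordinary differential equations is \textit{flat} \cite{FLMR} if its solutions $x$ correspond to arbitrary functions $y$ through a pair of mutually inverse substitutions of finite order,
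$$
x=g(y,y',\ldots,y^{(p)})\,,\qquad y=h(x,x',x'',\ldots)\,.
$$
The functions $h$ are the \textit{flat outputs}, and $p$ is the \textit{order of flat control}. In the language of gauge theory, a local change of variables brings the gauge transformations of such a system to the form $y\rightarrow y+\varepsilon$, see \cite{LSh}, \cite{LLSh}.

The main obstacle to deciding flatness is that the order of the substitutions is not known in advance. For curves depending on one arbitrary function the problem was solved by Cartan \cite{C}, following Hilbert \cite{H}. For two functions much less is known. Controllable driftless systems with three inputs and five states are always flat \cite{MR}. The standard obstruction that applies in all orders is the ruled manifold criterion \cite{Sl}, \cite{R}. For systems that pass this test, even lower bounds on the order require considerable work \cite{AP}.

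\vspace{3mm}\textbf{1.} Let $M$ be a four-dimensional manifold with a smooth metric $(\,\cdot\,,\cdot\,)$ of signature $(-+++)$. We study its null-curves,
\begin{equation}\label{null}
(x',x')=0\,,\qquad x'\neq 0\,.
\end{equation}
For Minkowski space, solutions without quadratures go back to Serret \cite{Se}, see also \cite{D}, \cite{HSh}. Latyshev, Lyakhovich and Sharapov \cite{LLSh} proved that the null-curves of $\mathbb{R}^{2,n}$ are flat. They noted that the result passes to conformally flat metrics, and asked which curved metrics admit a flat control over null-curves. The ruled manifold criterion does not help here, since every light cone is ruled.

Choose a local frame in which $E_1,E_2$ are orthonormal, $E_\pm$ are null and orthogonal to them, and $(E_+,E_-)=1$. A null direction is represented by
$$
v=E_++w_1E_1+w_2E_2-\tfrac12(w_1^2+w_2^2)E_-\,.
$$
Let $\delta$ be the derivative along a null-curve normalized by $\delta x=v$. Then $x,w,\delta w,\delta^2w,\ldots$ are coordinates on the space $\mathcal J$ of jets of unparametrized null-curves. A function on $\mathcal J$ is a smooth function of finitely many of them.

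We call the null-curves \textit{geometrically flat} on a non-empty open set $U\subset\mathcal J$ if there are functions $\tau,y_1,y_2$ on $U$, with $\delta\tau\ne0$, such that $\tau$ and all the derivatives $y_i^{(j)}=d^jy_i/d\tau^j$ are independent and
\begin{equation}\label{Sol}
x=g(\tau,y,y',\ldots,y^{(p)})\,.
\end{equation}
This is local flatness of Eq. (\ref{null}) with flat outputs that do not depend on the parametrization of the curve. It is the notion of Hilbert and Cartan. With a time coordinate taken as the independent variable, it is called orbital flatness in \cite{FLMR2}. The flat outputs constructed in \cite{LLSh} are all invariant in this way.

We give $\mathbb{R}^{2,3}$ the signature $(--+++)$.

\vspace{2mm}\noindent
\textsc{Theorem.} \textit{Let $M$ be a four-dimensional Lorentzian manifold.}

(i) \textit{If a neighbourhood of $x_0\in M$ is conformal to a hypersurface in $\mathbb{R}^{2,3}$, then the null-curves are geometrically flat, with $p\leq5$, in a neighbourhood of some jet at $x_0$.}

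(ii) \textit{If the null-curves are geometrically flat on $U$, of any order, then the projection of $U$ to $M$ contains a dense open subset that is locally conformal to a hypersurface in $\mathbb{R}^{2,3}$.}

\vspace{2mm}\noindent
\textsc{Corollary.} \textit{The conclusion of} (i) \textit{holds at every point of a static spherically symmetric space-time
\begin{equation}\label{static}
-V(r)dt^2+W(r)dr^2+r^2d\Omega^2\,,\qquad V,W>0\,,
\end{equation}
in particular in the Schwarzschild exterior. If the Pontryagin form $\mathrm{tr}(R\wedge R)$ is non-zero on a dense set, then the null-curves are not geometrically flat on any open set of jets. This applies to the Kerr metric with non-zero mass and angular momentum.}

\vspace{2mm}
Part (i) is proved in Sec. 2, part (ii) in Secs. 3--8, and the corollary in Sec. 9. The unknown order is eliminated in Sec. 5. Conformal embeddings of space-times in five dimensions were studied, with no reference to flatness of null-curves, by Dunajski and Tod \cite{DT}.

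\vspace{3mm}\textbf{2.} Null-curves depend only on the conformal class, so let $M$ be a Lorentzian hypersurface in $\mathbb{R}^{2,3}$. We obtain its null-curves by intersecting it with developable surfaces on which the metric vanishes identically.

Recall the Weierstrass-Hitchin parametrization of null-curves in $\mathbb{R}^{1,2}$, with signature $(-++)$ \cite{Hit}, \cite{LLSh}:
\begin{equation}\label{WH}
\mathrm{x}=\mathrm{u}y_1''-\mathrm{u}'y_1'+\mathrm{u}''y_1\,,\qquad \mathrm{u}=(1+\tau^2,\;2\tau,\;1-\tau^2)\,.
\end{equation}
Here $\mathrm{x}'=\mathrm{u}y_1'''$. The direction of $\mathrm{x}'$ determines $\tau$, and $y_1=-\frac14(\mathrm{u},\mathrm{x})$. Write $\mathbb{R}^{2,3}=\mathbb{R}\oplus\mathbb{R}^{1,2}\oplus\mathbb{R}$, with the quadratic form $2x_+x_-+(\mathrm{x},\mathrm{x})$, and put
\begin{equation}\label{ell}
\ell(\tau)=\big(1,\;\mathrm{x},\;-\tfrac12(\mathrm{x},\mathrm{x})\big)\,.
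\end{equation}
The product $(\ell^{(i)},\ell^{(j)})$ vanishes for $i+j\leq3$ and equals $\pm4(y_1''')^2$ for $i+j=4$. We assume $y_1'''\neq0$. Then $\ell,\ldots,\ell^{(4)}$ form a basis, the plane $\Pi=\mathrm{span}(\ell,\ell')$ is totally null, and $\Pi^\perp=\mathrm{span}(\ell,\ell',\ell'')$.

Define $x(\tau)$ by
\begin{equation}\label{line}
x\in M\,,\qquad (\ell^{(j)},x)=y_2^{(j)}\,,\quad j=0,1,2,3\,.
\end{equation}
The four linear equations describe a line parallel to $\ell$. Vectors of the form (\ref{ell}) span $\mathbb{R}^{2,3}$, so the jet of $y$ can be chosen to make this line cross $M$ transversally at $x_0$. Near this jet Eqs. (\ref{line}) define a function (\ref{Sol}) with $p\leq 5$. Differentiating the equations with $j\leq2$ gives $(\ell^{(j)},x')=0$. Hence $x'\in\Pi$, and the curve is null. The last equation gives $(\ell''',x')=y_2^{(4)}-(\ell^{(4)},x)$. We choose $y_2^{(4)}$ so that this is not zero. Then $x'$ has a non-zero component along $\ell'$, and therefore
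$$
x''\in\Pi^\perp\,,\qquad (x'',x'')>0\,.
$$

To invert the construction, take any null-curve in $M$ with $(x'',x'')>0$. The space $\{x',x''\}^\perp/\mathbb{R}x'$ has signature $(1,1)$. Thus exactly two totally null planes contain $x'$ and are orthogonal to $x''$. Let $\Pi=\mathrm{span}(x',\nu)$ be one of them. The vector $\nu'$ is orthogonal to $\nu$ and $x'$, so $\nu'\equiv\mu x''$ modulo $\Pi$ for some function $\mu$. Consequently, $\ell=\nu-\mu x'$ spans the unique line in $\Pi$ with $\ell'\in\Pi$. This line does not depend on the parametrization of the curve.

For the curves (\ref{line}), one of the two choices of $\Pi$ returns the line spanned by (\ref{ell}). For any null-curve with a nearby jet we make the nearby choice and normalize $\ell$ as in (\ref{ell}). Since $\ell'$ is null, so is $\mathrm{x}'$. We can therefore read off $\tau$ and $y_1$ from (\ref{WH}) and set $y_2=(\ell,x)$. As $x'$ is orthogonal to $\ell,\ell',\ell''$, three differentiations give back Eqs. (\ref{line}). The two substitutions are mutually inverse, which proves (i).

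\vspace{3mm}\textbf{3.} We turn to (ii). The hypothesis passes to open subsets of $U$, so it suffices to embed some non-empty open subset of the projection of $U$. We shrink $U$ finitely many times without further mention, so that the ranks that occur are constant and the functions that we test vanish either identically or nowhere.

For a vector $Z$ tangent to $\mathcal J$, let $Zx$ be its projection to $M$, and let $\nabla_Z$ be the pull-back of the Levi-Civita connection. The vectors $e_i=\partial v/\partial w_i$ are orthonormal and orthogonal to $v$. We have
\begin{equation}\label{nabla}
\nabla_Zv=(Zw_i)e_i+\Gamma(Zx)\,,\qquad [Z,\tilde Z]x=\nabla_Z(\tilde Zx)-\nabla_{\tilde Z}(Zx)\,,
\end{equation}
where $i$ is summed over and the linear map $\Gamma$ depends only on $x$ and $w$. The curvature convention is $R(a,b)=[\nabla_a,\nabla_b]-\nabla_{[a,b]}$.

The functions $\tau,y_i^{(j)}$ form a second coordinate system on $U$. The function $g$ involves $y_1$ or its derivatives, since $y_1$ can be recovered from the curve. Let $s$ be the highest derivative of $y_1$ in $g$, and put $S=\partial/\partial s$. Denote by $\mathcal F$ the algebra of functions independent of $s',s'',\ldots$, and by $\mathcal N$ the finite-dimensional space of the arguments of $g$. On $\mathcal F$,
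$$
\frac{d}{d\tau}=Z_0+sZ_1+s'S\,,
$$
where the derivations $Z_0,Z_1$ preserve $\mathcal F$ and commute with $S$. (If $s=y_1$, then $Z_1=0$.) Put $\xi_i=Z_ix$.

The first step is that of the ruled manifold criterion. The vector $\xi_0+s\xi_1+s'Sx$ is null for all $s'$. Orthogonal null vectors of a Lorentzian metric are proportional, so
\begin{equation}\label{env}
\xi_0+s\xi_1=\lambda Sx\,,\qquad Sx\parallel v\,,
\end{equation}
with $\lambda\in\mathcal F$. In particular, $w$ is a function on $\mathcal N$. Let $X$ be the multiple of $S$ with $Xx=v$. It is a vector field on $\mathcal N$. Its orbits project to null-curves, which we call the \textit{rulings}. Their acceleration is $k=\nabla_Xv$. With $T=Z_0+sZ_1-\lambda S$ we have, on $\mathcal F$,
\begin{equation}\label{delta}
\delta=X+f^{-1}T\,,\qquad Tx=0\,,\qquad f=\frac{s'+\lambda}{Xs}\,.
\end{equation}

Let $\mathcal V$ be the $\mathcal F$-span of $X,Z_0,Z_1$. It satisfies $[X,\mathcal V]\subset\mathcal V$. We claim that
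\begin{equation}\label{perp}
(Zx,v)=0\,,\qquad (Zx,k)=0\qquad\text{for all }Z\in\mathcal V\,.
\end{equation}
Indeed, the vectors $\nabla_S\xi_i=\nabla_{Z_i}(Sx)$ and $\nabla_S(Sx)$ are orthogonal to the null vector $Sx$. Applying $\nabla_S$ to (\ref{env}) thus gives $(\xi_1,v)=0$, and then $(\xi_0,v)=0$. This is the first equality. The second follows from
$$
0=X(Zx,v)=(\nabla_Zv,v)+([X,Z]x,v)+(Zx,k)\,.
$$

Since $[X,T]\equiv(Xs)Z_1$ modulo $X$, formulas (\ref{nabla}) give
\begin{equation}\label{Tw}
(Tw_i)e_i=-[X,T]x\equiv-(Xs)\,\xi_1\pmod v\,.
\end{equation}
We show that $Tw\neq0$. Otherwise $\xi_0$ and $\xi_1$ are parallel to $v$. For $Z\in\mathcal V$ with $Zx=0$, the vector $(Zw_i)e_i=-[X,Z]x$ is then parallel to $v$, whence $Zw=0$ and $[X,Z]x=0$. By induction every such $Z$, in particular $T$, annihilates all the functions $X^jw$. Now (\ref{delta}) gives $\delta^jw=X^jw$ for all $j$. This is impossible, because the $\delta^jw$ are independent, while the $X^jw$ are functions on $\mathcal N$.

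Call a triple $(v,e,n)$ of tangent vectors \textit{adapted} if $v$ is null and $e,n$ are orthonormal and orthogonal to $v$. In Secs. 4--7 we find a symmetric tensor field $K$ such that
\begin{equation}\label{GC}
\begin{gathered}
(R(n,v)v,e)+K(v,v)K(n,e)-K(v,n)K(v,e)=0\,,\\
(\nabla_vK)(n,v)-(\nabla_nK)(v,v)=0
\end{gathered}
\end{equation}
for all adapted triples. These equations are algebraic and homogeneous in $v$, and they depend on $e,n$ only modulo $v$. It is therefore enough to verify them for an open set of directions of $v$ and of $e$ modulo $v$.

\vspace{3mm}\textbf{4.} Suppose first that the rulings are geodesics, $\nabla_S(Sx)=\mu Sx$. In this section congruences are modulo $v$, and they are preserved by $\nabla_S$. Both $\xi_0$ and $\xi_1$ satisfy the Jacobi equation
$$
\nabla_S^2\xi+R(\xi,Sx)Sx\equiv\mu\nabla_S\xi\,.
$$
Since $\xi_0\equiv-s\xi_1$, comparing the two equations gives $2\nabla_S\xi_1\equiv\mu\xi_1$. Hence $R(\xi_1,v)v$ lies in $\mathrm{span}(\xi_1,v)$. By (\ref{delta}) and (\ref{Tw}), $\xi_1$ is congruent to a non-zero multiple of $\nabla_\delta v$. At fixed $x$ and $w$ its direction thus runs over an open set. We conclude that Eqs. (\ref{GC}) hold with $K=0$.

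In Secs. 5--7 we assume that $\kappa=\sqrt{(k,k)}>0$.

\vspace{3mm}\textbf{5.} The vector $k$ could a priori depend on derivatives of the null-curve of arbitrarily high order. We now prove that \textit{the map $(x,w,Xw)$ has rank at most seven}. In other words, at fixed $x$ and $v$ the vector $k$ depends on at most one parameter.

Interchanging $E_1$ and $E_2$ if necessary, we may assume $Tw_1\neq0$. Put
$$
Q=\frac{T}{Tw_1}\,,\qquad B=Qw_2\,,\qquad A=Xw_2-B\,Xw_1\,,
$$
$$
u_i=\delta^{i+1}w_1\quad(i\geq0)\,,\qquad z_j=\delta^jw_2\quad(j\geq1)\,,\qquad a=u_0-Xw_1\,.
$$
Then $A,B\in\mathcal F$, we have $\delta=X+aQ$ on $\mathcal F$, and
\begin{equation}\label{z1}
z_1=A+u_0B\,.
\end{equation}
By (\ref{perp}), the vector
$$
m=\nabla_Qv=e_1+Be_2=-[X,Q]x
$$
is orthogonal to $k=(Xw_i)e_i+\Gamma(v)$. This relation and the definition of $A$ express $Xw$ through $x,w,A,B$. Since $\kappa\neq0$, they also express $A$ and $B$ through $x,w,Xw$.

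Next apply (\ref{perp}) to $[X,[X,Q]]$. The vector $\nabla_Xm+\nabla_{[X,Q]}v$ is orthogonal to $v$ and $k$, and hence to $e_2-Be_1$. Up to terms depending only on $x,w,A,B$, this vector equals $2(XB)e_2-(QXw_i)e_i$. Therefore
$$
QA+(Xw_1)QB=2XB+\phi(x,w,A,B)
$$
for some function $\phi$. Applying $\delta$ to (\ref{z1}), we now obtain
\begin{equation}\label{z2}
z_2=C+a(3XB+\phi)+a^2QB+u_1B\,,\qquad C\in\mathcal F\,.
\end{equation}

As $a=Tw_1/f$, the function $u_i$ has a non-zero derivative in $s^{(i+1)}$ and involves no higher derivatives of $s$. We may thus replace the coordinates $s',s'',\ldots$ by $u_0,u_1,\ldots$\,. Let $\partial_i=\partial/\partial u_i$ in these coordinates, so that $\partial_i\mathcal F=0$ and $[\partial_i,\delta]=\partial_{i-1}$ for $i\geq1$. By induction, $\partial_iz_j=0$ for $i\geq j$, and
\begin{equation}\label{r}
\partial_{j-1}z_j=B\,,\qquad r_j:=\partial_{j-2}z_j=3XB+\phi+2aQB+(j-2)\delta B\,.
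\end{equation}
The second formula holds for $j\geq2$. Note that $\partial_ir_j=0$ for $i\geq1$.

Let $\bar d$ denote the differential taken modulo $dx$, $dw$ and all $du_i$. The quotient space of 1-forms has the basis $\bar dz_1,\bar dz_2,\ldots$\,. Let $O_j$ be the span of the first $j$ of them. The \textit{order} of a form is the least $j$ for which it lies in $O_j$. The Lie derivative $L_i$ along $\partial_i$ annihilates $dx$, $dw$ and all $du_l$, so it acts on the quotient.

Suppose that $\bar dB$ has order $q\geq2$. Then $\bar d\delta B$ has order $q+1$. For a form $\omega=\sum_{l\leq j}c_l\,\bar dz_l$ with $2\leq j\leq q$, formulas (\ref{r}) give
\begin{equation}\label{L}
L_{j-2}\,\omega\equiv c_j\,\bar dr_j\pmod{O_q}\,.
\end{equation}
Taking $\omega=\bar dB$, for which the left-hand side is zero, we find $\bar dr_q\in O_q$. Since $r_j=r_q-(q-j)\delta B$, it follows that $\bar dr_j\notin O_q$ for $2\leq j<q$.

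Choose a function $c$ so that $\omega=\bar dr_q-c\,\bar dB$ has order $j<q$. If $j\geq3$, then $L_{j-2}\,\omega=-(\partial_{j-2}c)\,\bar dB$ lies in $O_q$, in contradiction with (\ref{L}). Hence
\begin{equation}\label{span}
\bar dr_q\in\mathrm{span}(\bar dz_1,\bar dz_2,\bar dB)\,.
\end{equation}

Now work modulo $\mathrm{span}(\bar dA,\bar dB)=\mathrm{span}(\bar dz_1,\bar dB)$. This subspace of $O_q$ contains $\bar da$ and $\bar d\phi$. Let $\alpha,\beta,\gamma$ be the classes of $\bar d(XB),\bar d(QB),\bar dC$. By (\ref{z2}) and (\ref{r}),
$$
\bar d\delta B\equiv\alpha+a\beta\,,\qquad \bar dr_q\equiv(q+1)\alpha+qa\beta\,,\qquad \bar dz_2\equiv\gamma+3a\alpha+a^2\beta\,.
$$
The functions $x,w,A,B,XB,QB,C$ belong to $\mathcal F$, and the $du_i$ are independent of $d\mathcal F$. Linear relations between $\alpha,\beta,\gamma$ can therefore be taken with coefficients in $\mathcal F$. On the other hand, $\partial_0a=1$, so no non-zero polynomial in $a$ with coefficients in $\mathcal F$ vanishes identically.

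If $\alpha$ and $\beta$ are linearly dependent, then $\alpha+a\beta$ is, at generic points, a multiple of $(q+1)\alpha+qa\beta$. This gives $\bar d\delta B\in O_q$, which is false. If they are independent, then (\ref{span}) gives $\gamma=\gamma_1\alpha+\gamma_2\beta$ with $\gamma_i\in\mathcal F$, and
$$
(q+1)(\gamma_2+a^2)=qa(\gamma_1+3a)\,.
$$
The coefficients of $a^2$ yield $q=\frac12$, which is absurd.

Thus $\bar dB\in O_1$, and $\bar dA\in O_1$ by (\ref{z1}). So $dA$ and $dB$ are linearly dependent modulo $dx$ and $dw$, as claimed.

\vspace{3mm}\textbf{6.} We next show that, \textit{at fixed $x$ and $v$, the vector $k$ describes an arc of a circle centred at the origin of $v^\perp/\mathbb{R}v$}.

Consider on $\mathcal N$ the form $\theta_0=(v,dx)$ and its successive Lie derivatives $\theta_1,\theta_2,\ldots$ along $X$. Their common kernel $\mathcal D$ is invariant under the flow of $X$. By (\ref{perp}) and the inclusion $[X,\mathcal V]\subset\mathcal V$, it contains the projections to $\mathcal N$ of all vectors from $\mathcal V$, and hence that of $\delta$.

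Let $l$ be the largest order of the forms $\bar d(X^jw_i)$. It is finite because the $X^jw_i$ are functions on $\mathcal N$, and $l\geq1$ by (\ref{z1}). Let $Y=\partial/\partial z_l$ in the original coordinates $x,w,u_i,z_j$. Each $\theta_j$ is built from the functions $x,w,Xw,X^2w,\ldots$ and their differentials. Differentiating the identity $\theta_j(\delta)=0$ with respect to $z_{l+1}$ therefore gives $\theta_j(Y)=0$. It follows that the distribution
$$
\mathcal D_0=\{Z\in\mathcal D:\ Zx=0,\ Zw=0\}
$$
contains the projection of $Y$, and so does not annihilate all the $X^jw$.

If $\mathcal D_0$ annihilated $Xw$, then $[X,\mathcal D_0]$ would lie in $\mathcal D_0$, and by induction $\mathcal D_0$ would annihilate all the $X^jw$. Hence there is a vector $Z\in\mathcal D_0$ with $Z(Xw)\neq0$.

Any vector $Z\in\mathcal D$ can be carried along its orbit by the flow of $X$. Write $\xi=Zx$, and let a dot denote $\nabla_X$. As in (\ref{perp}), along the orbit we have
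\begin{equation}\label{var}
(\xi,v)=(\xi,k)=0\,,\qquad \nabla_Zv=\dot\xi\,,\qquad \nabla_Zk=\ddot\xi+R(\xi,v)v\,.
\end{equation}
For the vector just found, $\xi=\dot\xi=0$ at the initial point. Differentiating $(\xi,k)=0$ twice gives $(\ddot\xi,k)=0$, that is, $Z\kappa=0$.

By Sec. 5, at fixed $x$ and $w$ the vector $k$ moves on a curve. The vector $\nabla_Zk$ is tangent to this curve and is non-zero modulo $v$. Consequently, $\kappa=\kappa(x,v)$, while the unit vector $e=k/\kappa$ rotates through an interval of angles.

\vspace{3mm}\textbf{7.} Extend $\kappa$ to an open subset of $TM$ as a homogeneous function of degree two in $v$. Let $G$ be its gradient in the fibre. We write $\kappa_n=(G,n)$ and $\kappa_{en}$ for its first and second derivatives in the fibre. The derivative in $x$ with $v$ parallel transported is denoted by $\nabla_\xi\kappa$, and $\nabla_v\kappa_n$ means $(\nabla_vG,n)$.

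Apply a vector $Z\in\mathcal D$ to the identity $\sqrt{(k,k)}=\kappa(x,v)$. By (\ref{var}), $(e,\ddot\xi)=-2(\dot e,\dot\xi)-(\ddot e,\xi)$, and we get
\begin{equation}\label{main}
(2\dot e+G,\dot\xi)+(\ddot e,\xi)+\nabla_\xi\kappa=(R(\xi,v)v,e)\,.
\end{equation}
Let $n=m/\sqrt{(m,m)}$, so that $(v,e,n)$ is adapted. For $Z=Q$ we have $\xi=0$ and $\dot\xi=m$, so $2\dot e+G$ is orthogonal to $n$. It is also orthogonal to $v$, because $(\dot e,v)=-\kappa$ and $(G,v)=2\kappa$. Hence
$$
2\dot e+G=\kappa_e\,e+\mu v
$$
for some function $\mu$. Taking the product of this identity and of its derivative with $n$, we find
$$
(\dot e,n)=-\tfrac12\kappa_n\,,\qquad 2(\ddot e,n)=-\tfrac12\kappa_e\kappa_n-\kappa\kappa_{en}-\nabla_v\kappa_n\,.
$$
Now take for $Z$ the multiple of $[X,Q]$ with $\xi=n$. The first term of (\ref{main}) equals $\kappa_e(e,\dot\xi)=-\kappa_e(\dot e,n)$, and the equation becomes
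\begin{equation}\label{split}
\Big[\kappa\kappa_{en}-\tfrac12\kappa_e\kappa_n+2(R(n,v)v,e)\Big]+\Big[\nabla_v\kappa_n-2\nabla_n\kappa\Big]=0\,.
\end{equation}

The first bracket is a symmetric bilinear form in $e,n$, and the second is a linear form in $n$. Both forms depend only on $(x,v)$. By homogeneity of $\kappa$ they descend to $v^\perp/\mathbb{R}v$. When $e$ and $n$ rotate as in Sec. 6, the brackets are harmonics of the angle with frequencies two and one. So they vanish separately, for all angles. In particular, the bilinear form is a multiple of the metric of $v^\perp/\mathbb{R}v$.

Put $\zeta=w_1+iw_2$. The complex vector $v_\zeta=\partial v/\partial\zeta$ is null and orthogonal to $v$, and $v_{\zeta\zeta}=0$. Evaluating the bilinear form on $v_\zeta$ gives
$$
\kappa\kappa_{\zeta\zeta}-\tfrac12\kappa_\zeta^2=-2(R(v_\zeta,v)v,v_\zeta)\,.
$$
The operator $\partial/\partial\zeta$ annihilates $v\wedge v_\zeta$, and with it the right-hand side. Thus $\kappa\kappa_{\zeta\zeta\zeta}=0$. Being real and non-zero, $\kappa$ is a polynomial of degree at most two in each of $\zeta$ and $\bar\zeta$. The components of $v$ span $1,\zeta,\bar\zeta,\zeta\bar\zeta$, so that
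$$
\kappa=K(v,v)
$$
for a unique trace-free symmetric tensor field $K$. With this extension of $\kappa$, the two brackets in (\ref{split}) are twice the left-hand sides of Eqs. (\ref{GC}). These equations are now proved.

\vspace{3mm}\textbf{8.} It remains to construct the embedding. This is the conformal version of Bonnet's theorem. We include a proof, which uses a connection of rank seven as is done for vacuum metrics in \cite{DT}. Here $a,b,c$ denote tangent vectors of $M$.

The algebraic curvature tensors with $(R(n,v)v,e)=0$ for all adapted triples form a proper Lorentz-invariant subspace. It contains the tensors with zero Weyl part. The Weyl tensors form an irreducible real representation, so it contains no others. The same argument applies to tensors with the symmetries of $(\nabla_aK)(b,c)-(\nabla_bK)(a,c)$, whose trace-free part is also irreducible. Thus Eqs. (\ref{GC}) mean that, for some symmetric tensor $P$ and 1-form $\chi$,
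\begin{equation}\label{GC2}
\begin{aligned}
R(a,b)c={}&K(a,c)Kb-K(b,c)Ka\\
&+(b,c)Pa-(a,c)Pb+P(b,c)a-P(a,c)b\,,\\
(\nabla_aK)(b,c)&-(\nabla_bK)(a,c)=(b,c)\chi(a)-(a,c)\chi(b)\,.
\end{aligned}
\end{equation}

Add to $TM$ an orthogonal trivial bundle with a frame $\mathbf x,\mathbf y,\mathbf n$, whose only non-zero products are $(\mathbf x,\mathbf y)=1$ and $(\mathbf n,\mathbf n)=-1$. The sum has signature $(3,4)$ and carries the metric connection
$$
\hat\nabla_ab=\nabla_ab-(a,b)\mathbf y-P(a,b)\mathbf x+K(a,b)\mathbf n\,,
$$
$$
\hat\nabla_a\mathbf x=a\,,\qquad \hat\nabla_a\mathbf y=Pa+\chi(a)\mathbf n\,,\qquad \hat\nabla_a\mathbf n=Ka+\chi(a)\mathbf x\,.
$$
Its curvature annihilates $\mathbf x$ and, by (\ref{GC2}), maps $TM$ into $\mathbb{R}\mathbf x$. Hence the curvature equals $\mathbf x\wedge\Phi(a,b)$ for a 2-form $\Phi$ with values in $TM\oplus\mathbb{R}\mathbf n$. The Bianchi identity gives
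$$
a\wedge\Phi(b,c)+b\wedge\Phi(c,a)+c\wedge\Phi(a,b)=0\,.
$$
In particular, $a\wedge b\wedge c\wedge\Phi(b,c)=0$ for all $a$, so $\Phi(b,c)\in\mathrm{span}(b,c)$. In a basis $b_1,\ldots,b_4$ we can therefore write $\Phi(b_i,b_j)=\lambda_{ij}b_j-\lambda_{ji}b_i$. The identity now says that $\lambda_{ij}=-\lambda_{il}$ for distinct $i,j,l$. Since three indices differ from $i$, this forces $\Phi=0$.

In a parallel frame the section $\mathbf x$ becomes an isometric immersion of $M$ into the light cone of $\mathbb{R}^{3,4}$. Locally, write it as $\mathbf x=\Lambda\cdot\big(1,\iota,-\frac12(\iota,\iota)\big)$, where $\Lambda\ne0$ and $\iota$ takes values in $\mathbb{R}^{2,3}$. The metric of $M$ equals $\Lambda^2(d\iota,d\iota)$, so $\iota$ is locally a conformal embedding. The theorem is proved.

\vspace{3mm}\textbf{9.} To embed the metric (\ref{static}), choose a constant $\omega$ so large that $\rho=\sqrt V/(\omega r)<1$ near the given point. With $\vec n\in S^2$, put
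$$
\iota=F(r)\,\big(\rho\cos\omega t,\;\rho\sin\omega t,\;\vec n\big)\in\mathbb{R}^{2,3}\,.
$$
The induced metric is $F^2/r^2$ times (\ref{static}), provided that $\sigma=F'/F$ satisfies
$$
(1-\rho^2)\sigma^2-2\rho\rho'\sigma-\rho'^2-W/r^2=0\,.
$$
This equation has two distinct real roots, so $F$ exists. For the Schwarzschild metric of mass $\mathsf M>0$, any $\omega>1/(3\sqrt3\,\mathsf M)$ serves for all $r>2\mathsf M$.

On a hypersurface of a flat space, the Gauss equation makes each curvature form the exterior product of two 1-forms, and so $\mathrm{tr}(R\wedge R)=0$. The Pontryagin form is conformally invariant, so the second assertion of the corollary follows from (ii). For the Kerr metric with parameters $\mathsf M,\mathsf a$, the Pontryagin density is a non-zero constant multiple of
$$
\mathsf M^2\,\mathrm{Im}\,(r-i\mathsf a\cos\vartheta)^{-6}\,.
$$
It is non-zero on a dense set if $\mathsf M\mathsf a\neq0$. This obstruction to embedding the Kerr metric is due to Dunajski and Tod \cite[Corollary 2.6]{DT}.

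\vspace{3mm}
\textsc{Remark 1.} The parametrization of Sec. 2 reaches only curves with $(x'',x'')>0$ in $\mathbb{R}^{2,3}$. These are the curves whose acceleration in $M$ exceeds, in norm, the value of the second fundamental form on $x'$. Every geometrically flat parametrization has a restriction of this kind at its generic points. Indeed, $\nabla_\delta v=k+f^{-1}(Tw_i)e_i$ is an orthogonal sum, so $(\nabla_\delta v,\nabla_\delta v)>K(v,v)^2$. By (\ref{GC2}), the tensor $K$ cannot vanish where the Weyl tensor does not.

\textsc{Remark 2.} It was also asked in \cite{LLSh} whether the null-curves of $\mathbb{R}^{1,n}$ are flat for $n>3$. Here the classical method of envelopes \cite{Se}, \cite{D} already gives a positive answer. Let $v(\tau)$ be an arbitrary generic curve on a section of the light cone, parametrized by one of its coordinates. Let $\ell$ be a normalized vector orthogonal to $v,\ldots,v^{(n-1)}$. The equations $(\ell^{(j)},x)=y^{(j)}$, $j=0,\ldots,n$, determine a curve with $x'\parallel v$. The flat outputs are the $n-1$ coordinates of $v$ and $y=(\ell,x)$.

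\textsc{Remark 3.} The argument of Sec. 5 uses the fact that $B$ is a function of the jet of the unparametrized curve. It does not cover flat outputs that depend on the parametrization, or solutions without quadratures that cannot be inverted. We do not know whether either possibility enlarges the class of metrics. The classification of curved Lorentzian metrics in dimensions greater than four is also left open.

\end{document}
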